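# Two rules restore selection bias: how fast averaging over datasets removes multiple-rule bias in a Gaussian model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Two safeguards against overoptimism are standard when classification rules are compared. Feature selection is repeated inside every cross-validation fold, and error estimates are averaged over several datasets. Yousefi *et al.* (2011) proved that, for unbiased estimators, averaging eventually removes the bias of the best-looking rule. They left the rate open.

**Results:** We determine the rate for two Gaussian classes with $D\ge n$ independent features. The $m\ge2$ compared rules keep the top $1,\dots,m$ features and weight them by their signs. With $K$ datasets of size $n$ and $k$ folds, and with $m^2\log D$ at most a small constant times $k$, the worst-case optimism has exact order

$$\min\left\{\sqrt{\frac{m\log D}{n}},\ (k\log D)^{1/4}\sqrt{\frac{\log m}{nK}}\right\}.$$

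The lower bound holds for every error estimator that has the same expectation as $k$-fold cross-validation throughout the model. For a fixed collection of rules, uninformative features and $k/\log D\to\infty$, we also find the limiting joint distribution of the estimates. If $K=o(\sqrt{k/\log D})$, reporting the better of just two rules is asymptotically as optimistic as reporting the training error. With one weak marker, the same protocol can rank the rules in exactly the wrong order. The full selection bias also returns for leave-one-out with $t$-test selection and linear discriminant analysis, on uninformative features with $K=o(\sqrt n/(\log D)^{3/2})$.

## 1 INTRODUCTION

Ambroise and McLachlan (2002) showed that an error estimate can be badly optimistic when the features have been selected on the points used for testing. The accepted cure for this selection bias is external cross-validation, in which selection is redone in every fold. A second bias appears when several rules are cross-validated and the lowest estimate is reported (Boulesteix and Strobl, 2009; McLachlan *et al.*, 2008; Varma and Simon, 2006). Yousefi *et al.* (2011) named it multiple-rule bias and found by simulation that it builds up quickly over the first few rules. They recommended averaging over $K$ datasets, and proved that the bias then tends to zero if the error estimators are unbiased. They also pointed out that the number of datasets needed is unknown, as is almost everything about the distribution of $k$-fold estimates.

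This article answers both questions in a basic model of feature selection. When the number of folds is large compared with $\log D$, the second bias turns out to restore the first in full. On most samples, all folds select the same features, and external cross-validation is as optimistic as the training error. It is unbiased only because of rare samples on which two features nearly tie for the last place in the selected list, and on these it is very pessimistic. Lists of different lengths have their near ties on different samples, so a minimum over two lengths discards the correction. Averaging helps only after enough datasets have been collected for near ties to occur.

Several ingredients have precedents. Breiman (1996) observed that leave-one-out performs poorly for subset selection, and Tibshirani (2015) traced part of the optimism of subset selection to the boundaries where the selected set changes. Normal limits for cross-validation (Austern and Zhou, 2020; Bayle *et al.*, 2020) require stability conditions. Without stability, Nachum *et al.* (2025, 2026) obtained mean-square error of order $\sqrt k/n$ for the majority rule. Du *et al.* (2026) obtained order $k/n$ for the best of many options, and noted that one lucky option can win in every fold. Shah and Li (2026) showed that unbiased evaluation of a leave-one-out selector on a fixed Gaussian pool has minimax mean-square error of order $n^{-1/2}$. Our representation of cross-validation as a Gaussian perturbation of a sufficient statistic is related to those of Oliveira *et al.* (2024) and Liu *et al.* (2024).

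These works concern the accuracy of a single estimate. Their variance bounds can be turned into upper bounds on multiple-rule bias (Aven, 1985; Viakhirev *et al.*, 2026). In our setting such bounds grow like $\sqrt m$ where the truth grows like $\sqrt{\log m}$, and for small $K$ they have the wrong power of $n$. The contributions here are the matching bounds in all five parameters $m,n,K,k,D$, the lower bound over all unbiased estimators, the joint limit law and the reversal of rankings.

## 2 SYSTEMS AND METHODS

### 2.1 Distribution model

The label $Y$ is uniform on $\{-1,1\}$. Given $Y$, the feature vector $\mathbf X$ has distribution $N(Y\theta,I_D)$, where $\theta\in\mathbb R^D$ is unknown. The population is *null* if $\theta=0$. For a sample of size $n$, put $V_i=Y_i\mathbf X_i$ and

$$Z=n^{-1/2}\sum_{i=1}^nV_i\sim N(\sqrt n\,\theta,I_D).$$

We assume $D\ge n$ throughout.

### 2.2 Classification schemes

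Let $\mathcal W_d$ be the set of vectors having $d$ entries equal to $\pm d^{-1/2}$ and all other entries zero. Let $w_d(x)$ maximize $w\cdot x$ over $\mathcal W_d$. The rule $\Psi_d$ designs the classifier $\mathbf x\mapsto\operatorname{sign}(w_d(Z)\cdot\mathbf x)$. In words, it keeps the $d$ features with the largest $|Z_j|$, adds those that are up-regulated and subtracts those that are down-regulated. Sign weights of this kind are used by Donoho and Jin (2008) and Zhao *et al.* (2014). The true error is

$$\varepsilon^d_{\rm true}=\Phi(-w_d(Z)\cdot\theta),$$

where $\Phi$ is the standard normal distribution function. We write $e_d(n,\theta)$ for its expectation.

Let $k\ge2$ divide $n$. We denote the external $k$-fold cross-validation estimate for $\Psi_d$ by $\mathrm{CV}_d$. Leave-one-out (LOO) is the case $k=n$. An error estimator $\varepsilon_{\rm est}^d$, possibly randomized, is called *$k$-unbiased* if it is integrable and

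$$E_\theta[\varepsilon^d_{\rm est}]=e_d(n-n/k,\theta)\quad\text{for every }\theta\in\mathbb R^D.\tag{1}$$

Examples are $k$-fold cross-validation, its repeated versions, and every average of hold-out estimates with test sets of size $n/k$.

### 2.3 Performance measures

We compare the rules $\Psi_d$ for $d$ in a set $\mathcal D$ of size $m\ge2$. There are $K$ independent datasets of size $n$, drawn from populations $\theta_1,\dots,\theta_K$. A bar denotes an average over datasets, and $\hat d$ minimizes $\bar\varepsilon^d_{\rm est}$. Following Equation (10) of Yousefi *et al.* (2011), the multiple-rule bias is

$$B=E\big[\bar\varepsilon^{\hat d}_{\rm est}-\bar\varepsilon^{\hat d}_{\rm true}\big].\tag{2}$$

We call $-B$ the *optimism*. On null populations every true error equals $1/2$. There, every $k$-unbiased estimator is exactly unbiased, as their convergence theorem requires.

The results are expressed through

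$$u=\sqrt{\frac{2\log D}{n-1}},\qquad\lambda=\sqrt{\frac{2\log D}{k-1}},\qquad\rho=\frac u\lambda\in(0,1],\qquad\beta_d=u\sqrt{\frac d{2\pi}}.\tag{3}$$

For LOO, $\lambda=u$ and $\rho=1$. The number $\beta_d$ is the *selection bias*: for fixed $d$ and $u\to0$, it is asymptotic to the optimism of the training error of $\Psi_d$ on a null population [see Equation (A.8)].

## 3 RESULTS AND DISCUSSION

All theorems are proved in Appendix A.

### 3.1 Joint distributions

The effect of a near tie is described by

$$f_{d,\rho}(x)=\frac1\rho\,E\left[\left(2\Phi\Big(\frac{\rho\Delta}{\sqrt{4d-2\rho^2}}\Big)-1\right)\mathbf 1\{\Delta>x\}\right],\qquad x\ge0,\tag{4}$$

where $\Delta\sim N(0,2)$ and the case $\rho=0$ is defined by continuity. For example, $f_{1,1}(x)=\Phi(x/\sqrt2)\,\Phi(-x/\sqrt2)$. Given $\rho_0\in[0,1]$ and $t>0$, let $\Pi_d$ be independent Poisson processes on $(0,\infty)$ with rates $d\cdot t$, and put

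$$L_d(t)=\sum_{x\in\Pi_d}f_{d,\rho_0}(x),\qquad v_d=d\int_0^\infty f_{d,\rho_0}(x)^2\,dx.$$

**THEOREM 1.** *Fix $\mathcal D$, with largest element $M$. Let all populations be null, and let $n,D,k,K$ vary so that $\lambda\to0$ and $\rho\to\rho_0$. For $k$-fold cross-validation:*

*(a) If $K\lambda\to0$, then $B\sim-\beta_M$.*

*(b) If $K\lambda\to t\in(0,\infty)$, then*

$$\left(\frac{\overline{\mathrm{CV}}_d-1/2}{u}\right)_{d\in\mathcal D}\ \Rightarrow\ \left(\frac{L_d(t)}t-\sqrt{\frac d{2\pi}}\right)_{d\in\mathcal D},$$

*and $B/u$ converges to the expected minimum of the limit vector, which is negative.*

*(c) If $K\lambda\to\infty$, then the variables $\sqrt{K\lambda}\,(\overline{\mathrm{CV}}_d-1/2)/u$ converge jointly to independent $N(0,v_d)$ variables, and $\sqrt{K\lambda}\,B/u$ converges to their expected minimum, which is negative.*

*(d) If $K=1$, the root-mean-square (RMS) error of each $\mathrm{CV}_d$ is asymptotic to $u\sqrt{v_d/\lambda}$, while that of $\min_d\mathrm{CV}_d$ is $O(u)$.*

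*In cases (a)–(c), any other $k$-unbiased estimators have at least $1-o(1)$ times the optimism of cross-validation.*

Part (a) applies with $m=2$. An investigator who tries five genes and six genes, cross-validates both correctly by LOO, and reports the better average incurs the whole selection bias of the six-gene rule. This persists as long as $K=o(\sqrt{n/\log D})$. Larger datasets reduce the bias, but they increase the number of datasets needed to remove a given fraction of it.

The condition $\lambda\to0$ says that $k$ is much larger than $\log D$. On a null population each fold error is a binomial proportion with $n/k$ trials. Hoeffding's lemma and convexity (cf. Blum *et al.*, 1999) therefore give

$$-B\le\sqrt{\frac{k\log m}{2nK}}.\tag{5}$$

For fixed $m$ and $k=o(\log D)$, this is $o(\beta_M)$. Hence $\log D$ is the order of the number of folds at which the selection bias returns.

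Trying two error estimators on one rule has the same effect as trying two rules. Under the assumptions of (a), reporting the smaller of the $k$-fold and $k'$-fold averages for $\Psi_d$, with $k'=o(\log D)$, has optimism asymptotic to $\beta_d$. This is proved together with (a).

By part (d), adding a second rule lowers the RMS of LOO from order $(\log D/n)^{1/4}$ to order $(\log D/n)^{1/2}$, while creating the bias. Yousefi *et al.* (2011) observed a dip in the RMS of LOO at $m=2$, caused by a fall in variance. Part (d) gives a mechanism that produces such a dip.

### 3.2 Averaging over different populations

The main result is non-asymptotic and allows the number of rules to grow. Put

$$\omega=u\min\left\{\sqrt m,\sqrt{\frac{\log m}{K\lambda}}\right\}\asymp\min\left\{\sqrt{\frac{m\log D}{n}},\ (k\log D)^{1/4}\sqrt{\frac{\log m}{nK}}\right\}.\tag{6}$$

**THEOREM 2.** *There are absolute constants $c_0,c,C>0$ such that the following holds for $\mathcal D=\{1,\dots,m\}$, $2\le m\le c_0/\lambda$, and every $K\ge1$.*

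*(a) For any $k$-unbiased error estimators, $-B\ge c\,\omega$ on null populations.*

*(b) For $k$-fold cross-validation, $-B\le C\omega$ for all $\theta_1,\dots,\theta_K\in\mathbb R^D$.*

Thus $\omega$ is the minimax order of the optimism over $k$-unbiased estimators. We note three consequences.

First, suppose that the worst-case optimism must be brought below a level $\delta$ that is small compared with $\beta_m$. The number of datasets that is necessary and sufficient has order

$$K\asymp\sqrt{k\log D}\;\frac{\log m}{n\delta^2}.\tag{7}$$

With an independent test set of size $n$ for each dataset, order $1+\log m/(n\delta^2)$ would suffice. The extra factor for LOO is $\sqrt{n\log D}$. Repeating or redesigning the resampling cannot remove it while Equation (1) holds.

Second, on one dataset the optimism grows like $\sqrt m$. On null populations it can only increase when rules are added. Taking $m=\lfloor c_0/u\rfloor$ shows that tuning the number of features over all values by LOO has optimism at least of order $(\log D/n)^{1/4}$, provided $u\le c_0/2$.

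Third, if $\log D\sim\alpha n$ for a sufficiently small $\alpha>0$, then the worst-case optimism of LOO with two rules and fixed $K$ does not vanish as $n\to\infty$.

### 3.3 Comparative performance

The restored bias is larger for rules that select more features, so it also distorts comparisons.

**THEOREM 3.** *Fix $\mathcal D$, let $u\to0$, and let every population have the single marker $\theta=(2u,0,\dots,0)$. With probability tending to one, $\bar\varepsilon_{\rm true}^d$ is strictly increasing in $d\in\mathcal D$. Moreover:*

*(a) If $K\lambda\to0$, then $\overline{\mathrm{CV}}_d$ is strictly decreasing in $d$ with probability tending to one.*

*(b) If $\lambda\to0$ and $K$ is arbitrary, the fraction of datasets on which $\mathrm{CV}_d$ is strictly decreasing in $d$ tends to one in probability.*

*(c) If $k=o(\log D)$ and $K$ is arbitrary, then $\overline{\mathrm{CV}}_d$ is strictly increasing in $d$ with probability tending to one.*

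In this example, 10-fold cross-validation finds the correct order from a single dataset, while LOO finds its reverse. Part (b) matters because benchmarks are often summarized by win counts or mean ranks (Demšar, 2006). These summaries ignore the size of the rare corrections, so no number of datasets repairs them.

### 3.4 Selection by the t-test

The effect is not caused by sign weights or known variances. Consider rules that select $d$ features by the absolute pooled two-sample $t$-statistic and then classify by the sign of $\hat\delta^TA^{-1}(\mathbf x-\hat\mu)$. Here $\hat\delta$ is the difference of the class sample means and $\hat\mu$ is their midpoint. Taking $A$ to be the pooled covariance matrix, its diagonal or the identity gives linear discriminant analysis, its diagonal version or the nearest-mean classifier. All three appear in Yousefi *et al.* (2011).

**THEOREM 4.** *Fix a finite collection of such rules in which at least two different values of $d$ occur, the largest being $M$. Use external LOO on null populations. If $K(\log D)^{3/2}/\sqrt n\to0$, then $-B\ge(1-o(1))\beta_M$.*

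### 3.5 Concluding remarks

Unbiasedness guarantees that averaging removes multiple-rule bias in the limit. In the model studied here, unbiasedness at nearly the full sample size also forces the convergence to be slow. Equation (5) and Theorem 3(c) favor a small number of folds when rules with feature selection are compared, at the price of evaluating the rules at a smaller training size.

We have assumed independent Gaussian features and have not treated sequential forward search. The matching upper bound requires $m\lambda\le c_0$. At $n=60$ and $D=20\,000$, LOO has $\lambda\approx0.58$, so the theorems are not numerical predictions for the simulations of Yousefi *et al.* (2011). The exact order outside this range, and under correlation, remains open.

## APPENDIX A

The letters $c,C$ denote positive absolute constants that may change from line to line. When the collection of rules is fixed, they may depend on it. Exact ties between scores have probability zero and are ignored. Put

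$$z=\sqrt{2\log D},\qquad\sigma=(k-1)^{-1/2},\qquad h=n/k,\qquad\xi=Z-\sqrt n\,\theta.$$

Then $\lambda=z\sigma$, $\rho\sigma=(n-1)^{-1/2}$ and $\lambda\ge u\ge D^{-1/2}$. The variable $\|\xi\|_\infty$ has sub-Gaussian norm at most $Cz$, and $P(\|\xi\|_\infty>4z)\le D^{-15}$. In the lemmas we assume $d\lambda\le1/120$, so that $d<\sqrt D$.

Let $G\sim N(0,I_D)$ and $N\sim N(0,1)$ be independent of each other and of $Z$. Define

$$w=w_d(Z),\qquad w'=w_d(Z-\sigma G),\qquad H(v)=\rho\,v\cdot(\sigma Z+G)+\sqrt{1-\rho^2}\,N.$$

With $a_d=w\cdot Z/\sqrt{n-1}$, put

$$\Lambda_d=P(H(w')<0\mid Z),\qquad R_d=P(H(w)<0\mid Z)=\Phi(-a_d),\qquad S_d=\Lambda_d-R_d.$$

We abbreviate $f_{d,\rho}$ to $f_d$. This function is decreasing in $x$ and continuous in $(\rho,x)$, and

$$f_d(x)\le\frac{Ce^{-x}}{\sqrt d},\qquad f_d(1)\ge\frac c{\sqrt d},\qquad\int_0^\infty f_d(x)\,dx=\frac1{\sqrt{2\pi d}}.\tag{A.1}$$

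The inequalities follow directly from Equation (4). For the integral, put $s=\rho/\sqrt{4d-2\rho^2}$. Symmetry and Gaussian integration by parts give $\rho\int f_d=E[\Delta\Phi(s\Delta)]=2s/\sqrt{2\pi(1+2s^2)}=\rho/\sqrt{2\pi d}$.

**LEMMA A.1.** *For every $\theta$:*

*(i) every $k$-unbiased estimator has conditional mean $\Lambda_d$ given $Z$, and the training error has conditional mean $R_d$;*

*(ii) $E(\mathrm{CV}_d-\Lambda_d)^2\le C/n$;*

*(iii) $E\Lambda_d\ge E\varepsilon^d_{\rm true}$.*

PROOF. (i) Let $T=\sqrt nZ$, and let $F$ be the sum of the $V_i$ over the fold containing $V_1$. The vectors

$$G=\frac{F-T/k}{\sqrt{h(1-1/k)}},\qquad G^*=\frac{V_1-T/n}{\sqrt{1-1/n}}$$

are standard normal, jointly independent of $Z$, and have cross-covariance $\rho I_D$. The training sum $T-F$ is a positive multiple of $Z-\sigma G$, and $V_1$ is a positive multiple of $\rho\sigma Z+G^*$. Hence $E[\mathrm{CV}_d\mid Z]=\Lambda_d$, and the training error has conditional mean $R_d$. The statistic $Z$ is complete and sufficient for $\theta$. All estimators satisfying Equation (1) therefore have the same conditional mean.

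(ii) Let $\hat e_1,\dots,\hat e_k$ be the fold errors. Given $Z$, each is a function of that fold's vector $G$ and of the deviations of its points from their own mean. The deviations are independent across folds and independent of all fold sums. The vectors $G$ of two different folds have cross-covariance $-I_D/(k-1)$. Expanding in Hermite polynomials gives

$$|\operatorname{Cov}(\hat e_1,\hat e_2\mid Z)|\le\operatorname{Var}(\hat e_1\mid Z)/(k-1).$$

Thus $E(\mathrm{CV}_d-\Lambda_d)^2\le2\operatorname{Var}(\hat e_1)/k$.

Next, $w\cdot\theta$ is within $2\sqrt{d/n}\,\|\xi\|_\infty$ of the constant $\max_{v\in\mathcal W_d}v\cdot\theta$. So the true error has variance at most $Cdz^2/n$. The same holds at training size $n-h\ge n/2$. Conditioning on the training set gives $\operatorname{Var}(\hat e_1)\le1/(4h)+Cdz^2/n$. The claim follows because $dz^2/k\le d\lambda^2\le1$.

(iii) For $s>s'>0$, let $v=w_d(s\theta+\xi)$ and $v'=w_d(s'\theta+\xi)$. Adding their two optimality inequalities gives $(s-s')(v-v')\cdot\theta\ge0$. Hence $e_d(n,\theta)$ is non-increasing in $n$. □

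Let $Z_{(1)}>\dots>Z_{(D)}$ be the ordered values of $|Z_j|$, and let $g_j=(Z_{(j)}-Z_{(j+1)})/\sigma$. Define

$$x_j=\begin{cases}g_j+\dots+g_d,&j\le d,\\ g_d+\dots+g_{j-1},&j>d,\end{cases}\qquad\qquad\Omega_d=\sum_{j=1}^De^{-x_j}.$$

Thus $\Omega_d$ is a smoothed count of the features near the selection boundary.

**LEMMA A.2.** *Almost surely, $\ \rho\,e^{-a_d^2}f_d(g_d)\le S_d\le C\rho\,\Omega_d/\sqrt d$.*

PROOF. Condition on $Z$. Relabel the features and change their signs so that $Z_1>\dots>Z_D>0$. We use the implication

$$v\cdot Z\ge v'\cdot Z\ \text{ and }\ v\cdot(Z-\sigma G)\le v'\cdot(Z-\sigma G)\quad\Longrightarrow\quad H(v)\ge H(v').\tag{A.2}$$

It holds because the hypotheses give $0\le(v-v')\cdot Z\le\sigma(v-v')\cdot G$.

*Lower bound.* Let $w^\circ$ be $w$ with feature $d$ replaced by feature $d+1$. It is the second-best element of $\mathcal W_d$ for $Z$. Let $w''$ be the better of $w$ and $w^\circ$ for $Z-\sigma G$. If $w'=w$, then $w''=w$. Otherwise $w'\cdot Z\le w^\circ\cdot Z\le w''\cdot Z$. In both cases Equation (A.2) gives $H(w')\le H(w'')\le H(w)$.

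We have $w''=w^\circ$ exactly when $\Delta=G_d-G_{d+1}$ exceeds $g_d$. Put $y=\rho\Delta/(2\sqrt d)$ and $s^2=1-\rho^2/(2d)\ge1/2$. Given $\Delta$, both $H(w)$ and $H(w^\circ)$ are normal with variance $s^2$. The first has mean $a_d+y$ and the second has mean at most $a_d-y$. Therefore

$$S_d\ge E\left[\left(\Phi\Big(\frac{y-a_d}s\Big)-\Phi\Big(\frac{-y-a_d}s\Big)\right)\mathbf 1\{\Delta>g_d\}\right].$$

Shifting a symmetric interval by $a$ multiplies its standard normal measure by at least $e^{-a^2/2}$. Since $y/s=\rho\Delta/\sqrt{4d-2\rho^2}$, the lower bound follows.

*Upper bound.* We have $S_d=P(H(w')<0\le H(w))$ and

$$H(w)-H(w')\le\rho(1+\sigma^2)(w-w')\cdot G\le2\rho\,(w-w')\cdot G.$$

Regard $w$ and $w'$ as choosing the best $d$ of the $2D$ signed features. Pair each signed feature $(+,i)$ that leaves the list with a signed feature $(\epsilon,j)$ that enters it. Here $i\le d$, and either $j>d$ or $\epsilon=-1$. For each pair,

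$$2\max(|G_i|,|G_j|)\ge G_i-\epsilon G_j\ge(Z_i-\epsilon Z_j)/\sigma\ge\max(x_i,x_j).$$

Each coordinate occurs in at most two pairs. Consequently,

$$S_d\le P\Big(0\le H(w)<\rho\sum_j\zeta_j\Big),\qquad\zeta_j=8d^{-1/2}|G_j|\,\mathbf 1\{|G_j|\ge x_j/2\}.$$

Note that $E\zeta_j\le Ce^{-x_j}/\sqrt d$ and $P(\zeta_j>0)\le Ce^{-x_j}$.

If $d\ge2$, split the coordinates into two sets, each containing at least $d/3$ of the first $d$. The last event implies $0\le H(w)<2\rho\sum_{j\in I}\zeta_j$ for one of these sets $I$. Given $(G_j)_{j\in I}$, the variable $H(w)$ is normal with variance at least $1/3$. Hence $S_d\le C\rho\sum_jE\zeta_j$. If $d=1$ and $\rho^2\le1/2$, the same bound follows by conditioning on $G$. If $d=1$ and $\rho^2>1/2$, use $S_1\le\sum_jP(\zeta_j>0)$. □

**LEMMA A.3.** *For every $\theta$ and $p\in\{1/2,1,2,3\}$, we have $E\,\Omega_d^p\le Cd\lambda$. For $d'<d$, we have $E\min(\Omega_{d'},\Omega_d)^2\le C(d\lambda)^2$.*

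PROOF. Put $\mu_j=\sqrt n|\theta_j|$. At $x\ge0$, the density of $|Z_j|$ is at most $2\Phi'(x-\mu_j)$ and its survival function is at least $1-\Phi(x-\mu_j)$. Its hazard rate is thus at most $2(1+(x-\mu_j)_+)$, which is at most $10z$ for $x\le\mu_j+4z$.

Replace the hazard rate beyond that point by $10z$. The modified scores are independent, and they can be coupled to agree with the original scores outside an event of probability at most $D^{-15}$. Since $\Omega_d\le D$ and $\lambda\ge D^{-1/2}$, it suffices to treat the modified scores.

Reveal the scores and their indices from the smallest upward. Once $Z_{(j+1)}$ is revealed, the remaining $j$ scores are independent and conditioned to exceed it. Their minimum has hazard rate at most $10jz$. So $g_j$ conditionally dominates an exponential variable of rate $10j\lambda$. For $p\ge1/2$, this gives

$$E[e^{-pg_j}\mid\text{scores revealed so far}]\le\frac{j}{j+1/(20\lambda)}.\tag{A.3}$$

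Put $A=1/(20d\lambda)\ge6$. For each $i$, at most two terms of $\Omega_d$ involve exactly $i$ gaps. In such a term, the $l$-th gap counted from $g_d$ has index at most $dl$. Iterating Equation (A.3), the $p$-th moment of the term is at most

$$\prod_{l=1}^i\frac l{l+A}\le C(d\lambda)^{\min(i,2)}\,i^{-6}.\tag{A.4}$$

Sum over the terms, using Minkowski's inequality for $p\ge1$ and subadditivity for $p=1/2$. This proves the first claim.

Equation (A.4) also gives $\|\Omega_d-2e^{-g_d}\|_2\le Cd\lambda$, and likewise for $d'$. By Equation (A.3),

$$E\min(e^{-g_{d'}},e^{-g_d})^2\le Ee^{-g_{d'}-g_d}\le C(d\lambda)^2.$$

The second claim follows. □

Lemmas A.2 and A.3 show that $S_d\ge0$ and, for every $\theta$,

$$ES_d^{1/2}\le Cd\sqrt\rho\,\lambda,\qquad ES_d\le Cu\sqrt d,\qquad ES_d^2\le Cu^2/\lambda,\qquad ES_d^3\le Cu^3/\lambda^2.\tag{A.5}$$

**LEMMA A.4.** *Let $2\le m\le1/(120\lambda)$ and $X_d=\Lambda_d-\varepsilon_{\rm true}^d$. For arbitrary populations and $d\le m$, we have $EX_d^2\le Cu^2/\lambda$, and*

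$$\Big\|\max_{d\le m}(E\bar X_d-\bar X_d)_+\Big\|_2\le C\omega.$$

PROOF. We use the standard fact that if $Ee^{sA_d}\le e^{s^2v/2}$ for all $s\ge0$ and $d\le m$, then $\|\max_d(A_d)_+\|_2\le C\sqrt{v\log m}$. Write $X_d=S_d+U_d$, where $U_d=R_d-\varepsilon^d_{\rm true}$.

Since $S_d\ge0$, we have $E\bar S_d-\bar S_d\le Cu\sqrt m$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ also gives $Ee^{s(ES_d-S_d)}\le e^{s^2ES_d^2/2}$. By independence of the datasets, the standard fact applies with $v=Cu^2/(K\lambda)$. These two bounds show that $S_d$ contributes at most $C\omega$.

Replacing $\sqrt{n-1}$ by $\sqrt n$ in $R_d$ changes it by at most $C/n$. Hence $|U_d|\le C\sqrt{m/n}\,(1+\|\xi\|_\infty)$ for all $d\le m$. This common bound has sub-Gaussian norm at most $Cu\sqrt m$. So $U_d$ contributes at most $Cu\sqrt m\min\{1,\sqrt{\log m/K}\}$, which is at most $C\omega$ because $m\le1/\lambda$. The same bound on $U_d$, with Equation (A.5), gives the claim about $EX_d^2$. □

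On a null population, let $\mathcal H$ be the cumulative hazard of $|Z_1|$ and set $Z_{(D+1)}=0$. By the representation of Rényi (1953), the variables

$$\mathcal E_j=j\big(\mathcal H(Z_{(j)})-\mathcal H(Z_{(j+1)})\big)$$

are independent standard exponentials, and $Z_{(j+1)}$ is a function of $\mathcal E_{j+1},\dots,\mathcal E_D$. Since $\mathcal H'(x)\ge x$,

$$g_d\le\frac{\mathcal E_d}{d\sigma Z_{(d+1)}}.\tag{A.6}$$

Define $J_d=\rho f_d(\mathcal E_d/(d\lambda))$. These variables are independent across $d$, and

$$EJ_d^p=\rho^p\,d\lambda\int_0^\infty f_d(x)^pe^{-d\lambda x}\,dx.\tag{A.7}$$

In particular, Equation (A.1) gives $EJ_d\sim\beta_d$ for fixed $d$ as $\lambda\to0$.

**LEMMA A.5.** *Let $\theta=0$, fix $d$, and let $\lambda\to0$. Then $Q_d=\mathrm{CV}_d-1/2-(J_d-EJ_d)$ satisfies*

$$EQ_d=0,\qquad E|Q_d|=o(u),\qquad EQ_d^2=o(u^2/\lambda).$$

*The same holds with $\Lambda_d$ in place of $\mathrm{CV}_d$.*

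PROOF. The mean is zero because $E\,\mathrm{CV}_d=E\Lambda_d=1/2$. The condition $\lambda\to0$ forces $u\to0$ and $D\to\infty$. For fixed $j$, we have $Z_{(j)}/z\to1$ in every $L^p$. Hence

$$\|R_d-1/2+\beta_d\|_2=o(u).\tag{A.8}$$

It follows that $ES_d=1/2-ER_d\sim\beta_d$.

Fix $\eta\in(0,1)$ and put

$$J'=(1-\eta)\,\rho f_d\Big(\frac{\mathcal E_d}{(1-\eta)d\lambda}\Big)\mathbf 1\{Z_{(d+1)}\ge(1-\eta)z\}.$$

Then $J'\le J_d$. The indicator is independent of $\mathcal E_d$, so $EJ'\sim(1-\eta)^2\beta_d$. Outside an event of probability at most $D^{-15}$ we have $a_d\le4u\sqrt d$. There, Lemma A.2 and Equation (A.6) give $S_d\ge J'$ once $u$ is small.

Since $\eta$ is arbitrary, $E\min(S_d,J_d)\ge(1-o(1))\beta_d$. Both variables have mean asymptotic to $\beta_d$, so $E|S_d-J_d|=o(u)$. By Equations (A.5) and (A.7) and the Cauchy–Schwarz inequality,

$$E(S_d-J_d)^2\le\big(E|S_d-J_d|\;E|S_d-J_d|^3\big)^{1/2}=o(u^2/\lambda).$$

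Finally,

$$Q_d=(S_d-J_d)+(\mathrm{CV}_d-\Lambda_d)+(R_d-1/2+\beta_d)+(EJ_d-\beta_d).$$

The last three terms are $o(u)$ in $L^2$, by Lemma A.1(ii) and Equations (A.8) and (A.7). □

**PROOF OF THEOREM 1.** On null populations, $B=E\min_d(\overline{\mathrm{CV}}_d-1/2)$. Lemma A.5 gives

$$E|\bar Q_d|\le\min\Big\{E|Q_d|,\sqrt{EQ_d^2/K}\Big\}=o\big(u\min\{1,(K\lambda)^{-1/2}\}\big).$$

In (a)–(c) we may therefore replace $\overline{\mathrm{CV}}_d-1/2$ by the independent variables $\bar J_d-EJ_d$.

(a) Take $d\in\mathcal D$ with $d\ne M$. Eventually $EJ_M$ is the largest of the means, and then

$$0\le\min_{j\in\mathcal D}(\bar J_j-EJ_j)+EJ_M\le\min(\bar J_M,\bar J_d+EJ_M)\le\bar J_M^{1/2}(\bar J_d+EJ_M)^{1/2}.$$

Subadditivity and Equation (A.7) give $E\bar J_M^{1/2}\le\sqrt K\,EJ_M^{1/2}\le C\sqrt{uK\lambda}$. By independence, the right-hand side has mean at most $Cu\sqrt{K\lambda}=o(u)$. This proves (a).

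For the statement about two error estimators, the $k'$-fold average differs from $1/2$ by at most $\sqrt{k'/(4n)}=o(u)$ in $L^2$. Also $E\min(\bar J_d-EJ_d,0)=-EJ_d+E\min(\bar J_d,EJ_d)$, and the last term is $o(u)$ by the same square-root bound.

(b) The sum of $J_d/\rho$ over the datasets equals $K\lambda\bar J_d/u$. Its Laplace transform is

$$\left(1-d\lambda\int_0^\infty(1-e^{-sf_d(x)})e^{-d\lambda x}dx\right)^K\longrightarrow\exp\left(-d\,t\int_0^\infty(1-e^{-sf_{d,\rho_0}(x)})\,dx\right).$$

The limit is the Laplace transform of $L_d(t)$.

(c) By Equation (A.7), $\operatorname{Var}J_d\sim v_du^2/\lambda$ and $EJ_d^3=O(u^3/\lambda^2)$. The Lyapunov ratio is $O((K\lambda)^{-1/2})$, so the central limit theorem applies.

In both (b) and (c), the normalized variables have bounded second moments, so the expected minima converge. The limits are negative because their coordinates are independent, centered and non-degenerate.

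(d) The first claim follows from Lemma A.5 and the variance of $J_d$. For the second,

$$\Big|\min_d\mathrm{CV}_d-1/2\Big|\le\min_dS_d+\max_d|R_d-1/2|+\max_d|\mathrm{CV}_d-\Lambda_d|.$$

The first term is $O(\rho\lambda)=O(u)$ in $L^2$, by Lemma A.2 and the second part of Lemma A.3. The other terms are $O(u)$ by Equation (A.8) and Lemma A.1(ii).

For arbitrary $k$-unbiased estimators, condition on the $K$ vectors $Z$. The minimum is concave, so Lemma A.1(i) and Jensen's inequality give

$$B\le EX,\qquad X=\min_{d\in\mathcal D}(\bar\Lambda_d-1/2).\tag{A.9}$$

By Lemma A.5, parts (a)–(c) hold for $\Lambda_d$ as well. This proves the last assertion. □

**PROOF OF THEOREM 2.** We begin with (b). Lemma A.1(iii) gives $E\bar X_d\ge0$. Therefore

$$-B\le E\max_d(E\bar X_d-\bar X_d)+E\max_d|\overline{\mathrm{CV}}_d-\bar\Lambda_d|\le C\omega+C\sqrt{\frac m{nK}},$$

by Lemmas A.4 and A.1(ii). The last term is at most $C\omega$, because $m\le1/\lambda$ implies $\omega^2\ge u^2m\log2/K$.

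For (a), Equation (A.9) shows that it suffices to prove $EX\le-c\omega$. We first treat $m\ge m_0$, where $m_0$ is an absolute constant chosen below. Note that $D\ge k>\lambda^{-2}$, so $D$ is large when $c_0$ is small.

Let $\mathcal G=\{Z_{(m+1)}\ge z/2,\ Z_{(1)}\le4z\}$. The number of scores above $z/2$ is binomial with mean at least $D^{2/3}$, while $m\le\sqrt D$. A Chernoff bound gives $P(\mathcal G^c)\le2D^{-15}$.

For $m/2<d\le m$, let $I_d=\mathbf 1\{\mathcal E_d\le m\lambda/4\}$ and $p=EI_d$, so that $m\lambda/8\le p\le m\lambda/4$. On $\mathcal G\cap\{I_d=1\}$, Equation (A.6) gives $g_d\le1$, and $a_d\le4u\sqrt m\le1$. On this event, Lemma A.2 and Equation (A.1) give

$$\Lambda_d-\frac12\ge\frac{c\rho}{\sqrt m}-2u\sqrt m=\frac\rho{\sqrt m}(c-2m\lambda).$$

Since $E\Lambda_d=1/2$ and $u\ge D^{-1/2}$, it follows for small $c_0$ that

$$\operatorname{Cov}(I_d,\Lambda_d)=E[I_d(\Lambda_d-1/2)]\ge cu\sqrt m.\tag{A.10}$$

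We now give more weight to outcomes in which rule $d$ has few near ties. Let $I_d^\kappa$ be the value of $I_d$ on dataset $\kappa$, and put

$$\tau=\min\Big\{1,\sqrt{\frac{\log m}{Km\lambda}}\Big\},\qquad y=K\tau^2m\lambda\le\log m,\qquad W_d=\prod_{\kappa=1}^K\big(1-\tau(I_d^\kappa-p)\big).$$

Then $\tau u\sqrt m=\omega$. The $W_d$ are non-negative and independent, with mean one and

$$\operatorname{Var}W_d\le e^{y/4}-1\le y\,m^{1/4}/4.$$

Independence of the datasets and Equation (A.10) give

$$E[W_d(\bar\Lambda_d-1/2)]=-\tau\operatorname{Cov}(I_d,\Lambda_d)\le-c\omega.$$

Let $W$ be the average of the $W_d$ over $m/2<d\le m$. Since $X\le\bar\Lambda_d-1/2$ for each $d$, we have $E[WX]\le-c\omega$. Also $\|W-1\|_2\le\sqrt y\,m^{-3/8}$. Lemma A.4 bounds the negative part of $X$, and its positive part is at most $|\bar\Lambda_1-1/2|$. Thus $\|X\|_2\le C\omega+Cu/\sqrt{K\lambda}$. Using $\sqrt y\,u/\sqrt{K\lambda}=\omega$, we obtain

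$$EX\le E[WX]+\|W-1\|_2\|X\|_2\le-c\omega+C\omega\,(1+\sqrt{\log m})\,m^{-3/8}.$$

This is at most $-c\omega/2$ for $m\ge m_0$, if $m_0$ is large enough.

It remains to treat $2\le m<m_0$. We always have $EX\le0$. If no constants $c_0,c$ worked, there would be a sequence of parameters with $m$ fixed, $\lambda\to0$ and $EX/\omega\to0$. Along a subsequence, $\rho$ converges and $K\lambda$ converges in $[0,\infty]$. Theorem 1, applied to $\Lambda_d$, then gives a strictly negative limit for $EX/\omega$. This is a contradiction. □

**PROOF OF THEOREM 3.** At any training size between $n/2$ and $n$, the marker's score has mean at least $\sqrt2z$. With probability tending to one, the marker is ranked first and given the correct sign. Also $|v\cdot\theta|\le2u$ for every $v\in\mathcal W_d$. At all these training sizes the true error is therefore

$$\frac12-\frac{2u}{\sqrt{2\pi d}}+o(u)\quad\text{in }L^2.\tag{A.11}$$

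The main term is strictly increasing in $d$.

On the full sample, $Z_{(1)}/z\to2$ and $Z_{(j)}/z\to1$ in every $L^p$, for fixed $j\ge2$. Hence

$$R_d=\frac12-\frac{(d+1)u}{\sqrt{2\pi d}}+o(u)\quad\text{in }L^2.$$

Here the main term is strictly decreasing in $d\ge1$.

If $K\lambda\to0$, Equation (A.5) gives $E\bar S_d^{1/2}\le C\sqrt{uK\lambda}$, so $\bar S_d/u\to0$ in probability. Together with Lemma A.1(ii), this proves (a). Part (b) follows from the case $K=1$ of (a) and Markov's inequality.

For (c), each fold error differs from the true error of that fold's classifier by at most $\sqrt{k/(4n)}=o(u)$ in $L^2$. Now apply Equation (A.11). □

**PROOF OF THEOREM 4.** The hypothesis gives $z^3=o(\sqrt n)$ and $K=o(\sqrt n)$. An event of probability $O(n^{-2})$ per dataset affects $B$ by $o(u)$, and we call such events negligible. An empty class is one example.

*Step 1: the selected set changes only at near ties.* Ranking by $|t|$ is the same as ranking by $|r_j|$, where $r_j$ is the sample correlation of feature $j$ with the label. Given the labels, the $r_j$ are independent with density proportional to $(1-r^2)^{(n-4)/2}$.

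Outside a negligible event, all data entries are $O(z)$, and the sample means of $Y$, $X_j$, $X_jY$ and $X_jX_l-\mathbf 1\{j=l\}$ are all $O(u)$. Deleting one point then changes the means of $Y$, $X_j$ and $X_jY$ by $O(z/n)$, and the mean of $X_j^2$ by $O(z^2/n)$. Each $r_j$ is $O(u)$ and changes by $O(z/n+uz^2/n)=O(z/n)$. So every fold selects the full-sample set of $d$ features unless $|r|_{(d)}-|r|_{(d+1)}\le Cz/n$.

On any interval $[0,Cu]$, the log-density of $|r_j|$ has derivative $O(z\sqrt n)$, and hence its hazard rate is $O(z\sqrt n)$. Apply Rényi's representation to the $|r_j|$. The exceptional case is then contained in

$$\mathcal A_d=\{\mathcal E_d\le q\},\qquad q=Cz^2/\sqrt n.$$

These events are independent for distinct $d$ and have probability at most $q$.

*Step 2: LOO with frozen features.* Let $\varepsilon_{\rm int}$ be the LOO estimate computed with the $d$ full-sample features held fixed. We show that

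$$E|\varepsilon_{\rm int}-1/2+\beta_d|=o(u).\tag{A.12}$$

For fixed $a>0$, we have $P(|r_j|>au)=D^{-a^2+o(1)}$. Change signs so that the selected correlations are positive. They then satisfy $r_j/u\to1$ in probability, and they lie in $[u/2,Cu]$ outside a negligible event.

Given the labels, a data column is determined by four independent quantities: its mean, its centered norm, its correlation $r_j$, and the direction of its component orthogonal to the constant and label vectors. In each selected column, replace $r_j$ by an independent draw $\tilde r_j$ from its unconditional law. This produces independent $N(0,I_d)$ rows $\tilde x_i$ that are independent of the labels. The actual selected data satisfy

$$x_{ij}=\alpha_j+c_j(\tilde x_{ij}+\nu_jY_i),\qquad c_j=\sqrt{\frac{1-r_j^2}{1-\tilde r_j^2}},\qquad\nu_j=s_j\Big(\frac{r_j}{c_j}-\tilde r_j\Big).$$

Here $s_j$ is the ratio of the centered norms of the column and the label vector, and $\alpha_j$ preserves the column mean. Outside a negligible event, $c_j=1+O(u^2)$ and $\alpha_j,\nu_j=O(u)$. Also $\nu_j/u\to1$ in probability.

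Write the full-sample classifier as $\operatorname{sign}(w\cdot x+b)$ with $|w|=1$. Outside a negligible event, $A=I+O(u)$, $b=O(u)$ and $\hat\delta_j=2r_j(1+O(u))$. Thus $w\cdot\nu/u$ is bounded there, and it tends to $\sqrt d$ in probability.

Deleting point $i$ changes $\hat\delta$ and $\hat\mu$ by $O((1+|x_i|)/n)$, and changes $A$ by $O((1+|x_i|^2)/n)$. We have $|\hat\delta|\ge cu$ and $|x_i|\le Cz\le C/u$. The normalized discriminant at $x_i$ therefore changes by less than $\eta(1+|x_i|^2)$, where $\eta=C/(nu)=o(u)$. So $\varepsilon_{\rm int}$ lies between the empirical frequencies of the two sets

$$\{y(w\cdot x+b)<\pm\eta(1+|x|^2)\}.$$

In the coordinates $(\tilde x,y)$, each set is given by a quadratic inequality for each value of $y$. Such sets form a class of bounded Vapnik–Chervonenkis dimension. The expected maximal difference between frequency and probability over such a class is $O(n^{-1/2})=o(u)$ (Devroye and Lugosi, 2001). For fixed coefficients satisfying the bounds above, the Gaussian probability of either set is

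$$\frac12-\frac{w\cdot\nu}{\sqrt{2\pi}}+O(u^2+\eta),$$

because the intercept cancels to first order between the two labels. This proves Equation (A.12).

*Step 3: two rules.* Take one rule with $M$ features and one with $d\ne M$ features. Let $\mathcal A$ be the event that $\mathcal A_M$ occurs on some dataset, so that $P(\mathcal A)\le Kq$. Bound the reported minimum by the first rule's average on $\mathcal A^c$ and by the second rule's average on $\mathcal A$. Steps 1 and 2 give

$$B\le-\beta_MP(\mathcal A^c)+E\big[\mathbf 1_{\mathcal A}\,\overline{\mathbf 1_{\mathcal A_d}}\big]+o(u)\le-\beta_M(1-Kq)+Kq^2+o(u),$$

where the last inequality uses independence. The hypothesis gives $Kq\to0$ and $Kq^2/u=O(Kz^3/\sqrt n)\to0$. Hence $-B\ge(1-o(1))\beta_M$. □
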